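\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Vol}{\mathcal{V}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trace}{trace}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}~}{\hfill$\square$\par\medskip}

\title{From reduced bases to inverse operators: a sharp width inequality for parameter-dependent preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
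Let $A(\xi)$ be a continuous family of invertible matrices on a compact parameter set. Let $w_r$ be the largest Kolmogorov $r$-width of the solution set $\{A(\xi)^{-1}b\}$ over all unit right-hand sides $b$. We prove that there are at most $4r$ points $\xi_i$ and a single complex right-hand side whose reduced basis coefficients, applied to the matrices $A(\xi_i)^{-1}$, approximate $A(\xi)^{-1}$ modulo the reduced basis space, to any accuracy above $15\sqrt r\,w_r$. The bound holds in the spectral norm, uniformly in $\xi$ and in the matrix size, and the factor $\sqrt r$ is optimal. A coarse space correction turns this approximation into a preconditioner. A greedy algorithm constructs it with residual-based coefficients, at the price of a condition number in the error bound. With high probability, a stable reduced basis computed for one complex Gaussian right-hand side gives an analogous bound in the Frobenius norm. Without a coarse space, of the order of $r^2$ inverses suffice if the adjoint equation also has small widths, and this number can be necessary.
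\end{abstract}

\section{Introduction}

We consider large linear systems
\begin{equation}\label{eq:system}
 A(\xi)u(\xi)=b,\qquad \xi\in\Xi,
\end{equation}
where $\Xi$ is a compact metric space and $A(\xi)\in\C^{n\times n}$ is invertible and depends continuously on $\xi$. Computations at a few points $\xi_1,\dots,\xi_m$ can serve the other parameter values in two ways. The Reduced Basis method fixes $b$ and combines the solutions $u(\xi_i)$. The interpolation of the inverse, proposed by Chen, Gottlieb and Maday \cite{CGM} on structured points and by Zahm and Nouy \cite{ZN} on arbitrary points, combines the operators themselves:
\begin{equation}\label{eq:P}
 P_\lambda=\sum_{i=1}^m\lambda_iA(\xi_i)^{-1},\qquad \lambda=\lambda(\xi).
\end{equation}
When it is accurate, this second construction gives much more. It preconditions \eqref{eq:system} for every right-hand side, and it yields nearly exact error estimators and nearly optimal Petrov--Galerkin projections \cite{ZN}.

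The range of the Reduced Basis method is well understood. Its performance is governed by the Kolmogorov widths
\begin{equation*}
 d_r(b)=\inf_{\dim X\le r}\ \sup_{\xi\in\Xi}\ \dist\big(A(\xi)^{-1}b,X\big),
\end{equation*}
whose decay rates are inherited by greedy algorithms \cite{Binev,DPW}. The convergence analysis of \eqref{eq:P} in \cite{ZN} assumes instead that the set of \emph{matrices} $A(\xi)^{-1}$ has small widths. Holomorphy in $\xi$ is a sufficient condition for both properties \cite{CD,OR}, but it does not tell how they are related. Can the inverse be interpolated whenever reduced bases work?

Two practical questions come with this one. First, the guarantees of \cite{ZN}, and their extension by Balabanov, Nouy and Pasco \cite{BNP}, rest on Frobenius norms. These can exceed the spectral norm, which is the one that controls the condition number, by a factor $\sqrt n$. This factor is avoided in \cite{BNP} for seminorms attached to a given reduced space, but not for the full operator. Second, the experiments of \cite{ZN} show that the factorizations left by a reduced basis computation can form a good preconditioner, although they were selected by looking at one right-hand side. No theorem is given for this strategy.

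In this paper, we address the three questions by adding to \eqref{eq:P} a correction on a coarse space, namely the reduced basis space of a single right-hand side. Let
\begin{equation*}
 w_r=\sup_{\|b\|=1}d_r(b),\qquad
 \tau_m=\inf_{\substack{\xi_1,\dots,\xi_m\\ \dim X\le m}}\ \sup_{\xi\in\Xi}\ \min_{\lambda\in\C^m}
 \big\|(I-\Pi_X)(A(\xi)^{-1}-P_\lambda)\big\|,
\end{equation*}
where $\Pi_X$ is the orthogonal projector on $X$ and $\|\cdot\|$ is the Euclidean or the spectral norm. In $w_r$, each right-hand side has its own optimal space. In $\tau_m$, the points, the coefficients and the space $X$ are common to all right-hand sides. Our main result is that
\begin{equation}\label{eq:main}
 w_{8r}\ \le\ \tau_{4r}\ \le\ 15\sqrt r\;w_r\qquad\text{for all } r\ge1.
\end{equation}
It requires no symmetry, coercivity, smoothness or affine structure. The constant depends neither on $n$, nor on the number of parameters, nor on the conditioning. The factor $\sqrt r$ is optimal, however many points are allowed. We also prove the following.
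\begin{itemize}
\item[(i)] Let the singular values of all the $A(\xi)$ lie in $[\alpha,\beta]$, let $\kappa=\beta/\alpha$, and let $\eta>0$ satisfy $\eta\ge2w_r$. A greedy algorithm computes at most $r\log_2(1+4(\alpha\eta)^{-2})$ factorizations, keeps at most $4r$, and returns a preconditioner $Q(\xi)$ with $\sup_\xi\|I-A(\xi)Q(\xi)\|\le7\kappa\beta\eta\sqrt{4r+1}$. The algorithm includes an offline search over $\Xi$. For affine families, the online computation of $\lambda(\xi)$ has a cost independent of $n$.
\item[(ii)] With high probability, every reduced basis that reaches a prescribed tolerance for one complex Gaussian right-hand side gives a preconditioner for all right-hand sides. Its error in the Frobenius norm is bounded in terms of the reduced basis error and of the size of the coefficients. The points may be selected adaptively.
\item[(iii)] Without a coarse space, $96r^2$ points give an error of order $r^{3/2}(w_r+w_r^*)$, where $w_r^*$ is the width for the adjoint equation. Neither the square nor the adjoint can be removed.
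\end{itemize}

The case $w_r=0$ contains the basic idea. Near a generic $b$, there is then an identity $A(\xi)^{-1}b=\sum_i\lambda_i(\xi,b)A(\xi_i)^{-1}b$ with smooth coefficients. Differentiating it with respect to $b$ shows that the range of $A(\xi)^{-1}-P_\lambda$ lies in the span of the vectors $A(\xi_i)^{-1}b$. This is the classical argument for spaces of matrices of bounded rank \cite{Flanders} and for locally linearly dependent operators \cite{BS}. An approximate identity cannot be differentiated, and its best points and coefficients may jump with $b$. We therefore maximize a regularized volume jointly over the points and the right-hand side, and we replace differentiation by Jensen's inequality on a complex circle.

The closest quantitative result known to us is the factorization theorem of Pisier and Ricard \cite{PR} for maps from a Hilbert space into a Schatten class $S_p$, $p<1$, whose proof also uses subharmonicity. It can be read as a mean-square analogue of \eqref{eq:main} for algebraic decay rates, with no control of the supremum over $\xi$ and no selection of points. Volume maximization with oversampling \cite{MO} and regularized log-determinants \cite{SKKS} are standard tools for a fixed family of vectors. Reduced bases have been used as coarse spaces in \cite{DDMQ}, and reduced models with Gaussian right-hand sides have been used for error estimation in \cite{SZP}.

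Section \ref{sec:main} defines the preconditioner and proves \eqref{eq:main}. Section \ref{sec:selection} deals with the selection of the points, and Section \ref{sec:plain} with interpolation without a coarse space. Section \ref{sec:examples} gives the lower bounds.

\section{Interpolation of the inverse with a coarse space correction}\label{sec:main}

We write $B(\xi)=A(\xi)^{-1}$, we fix $0<\alpha\le\beta$ such that $\alpha\|v\|\le\|A(\xi)v\|\le\beta\|v\|$ for all $\xi$ and $v$, and we set $\kappa=\beta/\alpha$. Other Hilbert norms for the solutions and the right-hand sides reduce to the Euclidean one by a change of variables. Spaces and widths are taken over $\C$ (see Remark \ref{rem:real} for real matrices).

\subsection{Definition of the preconditioner}

Let $S=(\xi_1,\dots,\xi_m)$ be a list of points, possibly empty or with repetitions, and let $|S|=m$. We denote by $S+\xi$ the list obtained by appending $\xi$. For a vector $b$, let
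\begin{equation*}
 U=U_S(b)=\big[B(\xi_1)b,\dots,B(\xi_m)b\big],\qquad X=\mathrm{range}(U).
\end{equation*}
For $\xi\in\Xi$ and $\lambda\in\C^m$, we define
\begin{align}
 E_\lambda(\xi)&=(I-\Pi_X)\big(B(\xi)-P_\lambda\big),\label{eq:E}\\
 Q_\lambda(\xi)&=P_\lambda+U\big(A(\xi)U\big)^{+}\big(I-A(\xi)P_\lambda\big),\label{eq:Q}
\end{align}
where $^+$ denotes the pseudo-inverse. Applying $Q_\lambda(\xi)$ consists of $m$ solves with the stored factorizations, followed by a minimal residual correction in $X$.

\begin{proposition}\label{prop:residual}
For all $v\in\C^n$, we have $\|(I-A(\xi)Q_\lambda(\xi))v\|\le\beta\|E_\lambda(\xi)v\|$.
\end{proposition}

\begin{proof}
We omit $\xi$. Since $AU(AU)^+=\Pi_{AX}$ and $(I-\Pi_{AX})A\Pi_X=0$, we have
$I-AQ_\lambda=(I-\Pi_{AX})A(B-P_\lambda)=(I-\Pi_{AX})AE_\lambda$.
\end{proof}

\begin{remark}
A bound $\|I-AQ\|\le\theta<1$ gives $AQ$ a condition number of at most $(1+\theta)/(1-\theta)$. It also gives $\|I-QA\|\le\kappa\theta$, which controls the other quantities studied in \cite{ZN} when $\kappa\theta<1$. For any right-hand side $f$, the ratio of $\|Q(f-Av)\|$ to the error $\|A^{-1}f-v\|$ lies in $[1-\kappa\theta,1+\kappa\theta]$. The error $z$ of the Petrov--Galerkin projection on any space $V$ with test space $Q^*V$ satisfies $\Pi_Vz=\Pi_V(I-QA)z$. This projection is therefore quasi-optimal with constant $(1-\kappa^2\theta^2)^{-1/2}$.
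\end{remark}

\subsection{A regularized volume}\label{sec:volume}

Sections \ref{sec:volume} and \ref{sec:perturbation} apply to any continuous family of matrices $B(\xi)$ on a compact set, square or not. We fix $\eta>0$ and define
\begin{equation*}
 \Vol(S,b)=\det\big(I+\eta^{-2}U^*U\big),\qquad \Phi(S,b)=\ln\Vol(S,b)-|S|\ln2,
\end{equation*}
with $\Vol=1$ for the empty list. Expressing $\Vol$ through the singular values of $U$ gives
\begin{equation}\label{eq:scaling}
 \Vol(S,sb)\le s^{2|S|}\,\Vol(S,b)\qquad\text{for } s\ge1.
\end{equation}
We say that $S$ is \emph{pruned} for $b$ if no deletion of one point increases $\Phi(S,b)$. Any list can be pruned by successive deletions, each of which increases $\Phi$. Finally, let
\begin{equation}\label{eq:rho}
 \rho(\xi,\lambda)^2=1+\|\lambda\|^2+\eta^{-2}\|B(\xi)b-U\lambda\|^2,\qquad \rho(\xi)=\min_\lambda\rho(\xi,\lambda).
\end{equation}
The minimizer $\lambda(\xi)=(\eta^2I+U^*U)^{-1}U^*B(\xi)b$ is the vector of regularized reduced basis coefficients of $B(\xi)b$. It is continuous in $\xi$. Note that, for every $\lambda$,
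\begin{equation}\label{eq:Eb}
 \|E_\lambda(\xi)b\|^2=\dist(B(\xi)b,X)^2\le\eta^2\big(\rho(\xi)^2-1\big).
\end{equation}

\begin{lemma}\label{lem:volume}
We have $\Vol(S+\xi,b)=\rho(\xi)^2\,\Vol(S,b)$. Moreover, if $\eta\ge2d_r(b)$ for an integer $r\ge0$, then:
\begin{itemize}
\item[(a)] every list that is pruned for $b$ has at most $4r$ points;
\item[(b)] every list satisfies $\Phi(S,b)\le r\ln\big(1+4d_0(b)^2/\eta^2\big)$;
\item[(c)] $\Phi(\cdot,b)$ attains its maximum, and every maximizer is pruned and satisfies $\rho(\xi)^2\le2$ for all $\xi\in\Xi$.
\end{itemize}
\end{lemma}

\begin{proof}
The number $\Vol(S+\xi,b)$ is the Gram determinant of the columns of the matrix obtained by stacking $I_{m+1}$ on $\eta^{-1}[U,B(\xi)b]$. The first $m$ columns have Gram determinant $\Vol(S,b)$, and the last one is at distance $\rho(\xi)$ from their span. This proves the identity.

Let $S$ be pruned and let $G=I+\eta^{-2}U^*U$. By Cramer's rule, deleting $\xi_i$ multiplies $\Vol$ by $(G^{-1})_{ii}$. Hence $(G^{-1})_{ii}\le1/2$ for all $i$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $U$, completed by zeros. The Eckart--Young theorem gives $\sum_{j>r}\sigma_j^2\le m\,d_r(b)^2\le m\eta^2/4$. Therefore
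\begin{equation*}
 \frac m2\le\trace(I-G^{-1})=\sum_j\frac{\sigma_j^2}{\eta^2+\sigma_j^2}\le r+\frac m4,
\end{equation*}
which is (a).

It suffices to prove (b) for a pruned list. If $r=0$, this list is empty. Otherwise $\sum_j\sigma_j^2\le4r\,d_0(b)^2$, and the concavity of the logarithm gives
\begin{equation*}
 \ln\Vol(S,b)\le\sum_{j\le r}\ln(1+\sigma_j^2/\eta^2)+\frac m4\le r\ln\big(1+4d_0(b)^2/\eta^2\big)+m\ln2 .
\end{equation*}

By pruning, the supremum of $\Phi(\cdot,b)$ can be taken over lists of at most $4r$ points, so it is attained by compactness. A maximizer $S$ is pruned, and $\Phi(S+\xi,b)\le\Phi(S,b)$ reads $\rho(\xi)^2\le2$.
\end{proof}

\subsection{Perturbation of the right-hand side}\label{sec:perturbation}

We now show that if $E_\lambda(\xi)$ is large in some direction, then moving $b$ in that direction increases the volume. The tool is a quantitative form of the subharmonicity of the logarithm of a Gram determinant.

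\begin{lemma}\label{lem:jensen}
Let $M,N\in\C^{n\times k}$ and $\Delta(z)=\det\big(I+(M+zN)^*(M+zN)\big)$. For all $t>0$ and all nonzero $y\in\C^n$ and $c\in\C^k$,
\begin{equation*}
 \frac1{2\pi}\int_0^{2\pi}\ln\frac{\Delta(t\ee^{\ii\varphi})}{\Delta(0)}\,d\varphi
 \ \ge\ \ln\left(1+\frac{t^2\,|y^*Nc|^2}{(\|y\|^2+\|M^*y\|^2)(\|c\|^2+\|Mc\|^2)}\right).
\end{equation*}
\end{lemma}

\begin{proof}
We rescale $y$ and $c$ so that both factors in the denominator equal one. Let
\begin{equation*}
 F(z)=\begin{pmatrix}I\\ M+zN\end{pmatrix},\qquad q_0=\begin{pmatrix}-M^*y\\ y\end{pmatrix}.
\end{equation*}
Then $\|q_0\|=\|F(0)c\|=1$ and $q_0^*F(z)=z\,y^*N$. Choose an invertible matrix $T$ with first column $c$ such that the columns $q_1,\dots,q_k$ of $F(0)T$ are orthonormal. The vectors $q_0,\dots,q_k$ are then orthonormal, and the Gram determinant of $F(z)T$ is $\Delta(z)/\Delta(0)$. Consider the polynomials
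\begin{equation*}
 f(z)=\det\big([q_1,q_2,\dots,q_k]^*F(z)T\big),\qquad
 h(z)=\det\big([q_0,q_2,\dots,q_k]^*F(z)T\big).
\end{equation*}
They are two distinct maximal minors of $F(z)T$ written in an orthonormal basis. By the Cauchy--Binet formula, $|f(z)|^2+|h(z)|^2\le\Delta(z)/\Delta(0)$.

We have $f(0)=1$. The first row of the matrix defining $h$ is $z\,y^*NT$, and at $z=0$ its other rows are those of the identity. Hence $h(z)=z\,h_1(z)$, where $h_1$ is a polynomial with $h_1(0)=a:=y^*Nc$. Set
\begin{equation*}
 p(z)=\frac{f(z)+t^2\,\overline a\,h_1(z)}{\sqrt{1+t^2|a|^2}} .
\end{equation*}
On the circle $|z|=t$, the Cauchy--Schwarz inequality gives $|p|^2\le|f|^2+t^2|h_1|^2=|f|^2+|h|^2$. By Jensen's formula, the mean of $\ln|p|^2$ on this circle is at least $\ln|p(0)|^2=\ln(1+t^2|a|^2)$.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $E_\lambda$ and $\rho$ be associated with $(S,b)$. For all $\xi$, $\lambda$, $v$ and $t>0$,
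\begin{equation*}
 \max_{\varphi}\ \frac{\Vol(S+\xi,\,b+t\ee^{\ii\varphi}v)}{\Vol(S,b)}
 \ \ge\ \rho(\xi)^2+\frac{t^2\,\|E_\lambda(\xi)v\|^2}{\eta^2\rho(\xi,\lambda)^2}.
\end{equation*}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:jensen} with $M=\eta^{-1}U_{S+\xi}(b)$ and $N=\eta^{-1}U_{S+\xi}(v)$. Then $\Delta(z)=\Vol(S+\xi,b+zv)$ and $\Delta(0)=\rho(\xi)^2\Vol(S,b)$. If $E_\lambda(\xi)v=0$, any $y$ and $c$ give the result. Otherwise, we take
\begin{equation*}
 c=\begin{pmatrix}-\lambda\\1\end{pmatrix},\qquad y=\frac{E_\lambda(\xi)v}{\|E_\lambda(\xi)v\|}.
\end{equation*}
We have $\|c\|^2+\|Mc\|^2=\rho(\xi,\lambda)^2$. Since $y\perp X$, we also have $y^*Nc=\eta^{-1}\|E_\lambda(\xi)v\|$ and, by \eqref{eq:Eb},
\begin{equation*}
 \|y\|^2+\|M^*y\|^2=1+\eta^{-2}|y^*B(\xi)b|^2\le\rho(\xi)^2 .
\end{equation*}
It remains to bound the mean over $\varphi$ by the maximum.
\end{proof}

\subsection{Comparison with the widths of the solution sets}

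\begin{theorem}\label{th:main}
Let $r\ge1$ and let $\eta>0$ satisfy $\eta\ge2w_r$. There exist a unit vector $b\in\C^n$ and a list $S$ of $m\le4r$ points such that, for all $\xi\in\Xi$ and all $\lambda\in\C^m$,
\begin{equation}\label{eq:anylambda}
 \rho(\xi)^2\le2\qquad\text{and}\qquad \|E_\lambda(\xi)\|\le\sqrt{2\ee(m+1)}\;\eta\,\rho(\xi,\lambda).
\end{equation}
In particular, the reduced basis coefficients $\lambda(\xi)$ of this one right-hand side satisfy $\|\lambda(\xi)\|\le1$ and
\begin{equation}\label{eq:bestlambda}
 \|E_{\lambda(\xi)}(\xi)\|\le\tfrac{15}2\sqrt r\,\eta,\qquad
 \|I-A(\xi)Q_{\lambda(\xi)}(\xi)\|\le\tfrac{15}2\sqrt r\,\beta\eta .
\end{equation}
Moreover, the inequalities \eqref{eq:main} hold.
\end{theorem}

\begin{proof}
Lemma \ref{lem:volume} applies to every unit vector. The supremum of $\Phi$ over all lists and all unit vectors can thus be restricted to lists of at most $4r$ points. By compactness, it is attained at a pair $(S,b)$. By the same lemma, $m=|S|\le4r$ and $\rho(\xi)^2\le2$ for all $\xi$.

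Fix $\xi$, $\lambda$ and a unit vector $v\perp b$, and let $t^2=1/(m+1)$. The vectors $b+t\ee^{\ii\varphi}v$ have squared norm $1+t^2$. By \eqref{eq:scaling} and the maximality of $(S,b)$,
\begin{equation*}
 \Vol(S+\xi,\,b+t\ee^{\ii\varphi}v)\le(1+t^2)^{m+1}\cdot2\,\Vol(S,b)\le2\ee\,\Vol(S,b).
\end{equation*}
Since $\rho(\xi)\ge1$, Lemma \ref{lem:gain} gives
\begin{equation*}
 \|E_\lambda(\xi)v\|^2\le(2\ee-1)(m+1)\,\eta^2\rho(\xi,\lambda)^2 .
\end{equation*}
By \eqref{eq:Eb}, $\|E_\lambda(\xi)b\|^2\le\eta^2$. The squared norm of a matrix is at most the sum of the squared norms of its restrictions to $\spn\{b\}$ and to $b^\perp$. This proves \eqref{eq:anylambda}. For $\lambda=\lambda(\xi)$, the bound is at most $2\sqrt{5\ee r}\,\eta\le\frac{15}2\sqrt r\,\eta$, and Proposition \ref{prop:residual} completes \eqref{eq:bestlambda}.

Letting $\eta$ decrease to $2w_r$, we obtain $\tau_{4r}\le15\sqrt r\,w_r$. Conversely, take any $m$ points, any space $X$ of dimension at most $m$, and any unit vector $f$. The space
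\begin{equation}\label{eq:universal}
 X+\spn\{B(\xi_1)f,\dots,B(\xi_m)f\}
\end{equation}
has dimension at most $2m$ and contains $P_\lambda f+\Pi_X(B(\xi)-P_\lambda)f$. Its distance to $B(\xi)f$ is thus at most $\|(I-\Pi_X)(B(\xi)-P_\lambda)\|$. Hence $w_{2m}\le\tau_m$.
\end{proof}

In terms of rates, a bound $w_r\le Cr^{-s}$ implies $\tau_m\le C'm^{1/2-s}$ for $m\ge4$. A bound of the form $C\exp(-cr^a)$ for one of the two sequences implies such a bound for the other, with the same exponent $a$. The new constants do not involve $n$. The theorem also provides sample points that are valid for all right-hand sides: for every unit vector $f$, the space \eqref{eq:universal} has dimension at most $8r$ and approximates all the solutions $B(\xi)f$ within $\frac{15}2\sqrt r\,\eta$.

\begin{remark}\label{rem:real}
If the matrices $A(\xi)$ are real, let $w_r^{\R}$ be defined with real right-hand sides and real spaces. Treating the real and imaginary parts of $b$ separately gives $w_{2r}\le w_r^{\R}$. The real part of $Q$ is then a real preconditioner, and $\|I-A\,\mathrm{Re}\,Q\|\le\|I-AQ\|$.
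\end{remark}

\section{Selection of the points and of the right-hand side}\label{sec:selection}

Theorem \ref{th:main} uses a global maximizer of $\Phi$, and coefficients that depend on the unknown solution. We now remove both requirements. Let $\widehat\lambda(\xi)$ be the minimizer of
\begin{equation}\label{eq:J}
 J(\xi,\lambda)=1+\|\lambda\|^2+(\alpha\eta)^{-2}\|b-A(\xi)U\lambda\|^2,
\end{equation}
and let $Q(\xi)=Q_{\widehat\lambda(\xi)}(\xi)$. Since $b-A(\xi)U\lambda=(I-A(\xi)P_\lambda)b$, this is a regularized, right-preconditioned version of the semi-norm projection of \cite{ZN}, with a sketching matrix reduced to one column. When $A(\xi)=\sum_ka_k(\xi)A_k$ has a fixed number of terms, the normal equations of \eqref{eq:J} are assembled from the precomputed arrays $(A_kU)^*A_lU$ and $(A_kU)^*b$, at a cost independent of $n$. The definition of $\alpha$ and $\beta$ gives $\rho(\xi,\lambda)^2\le J(\xi,\lambda)\le\kappa^2\rho(\xi,\lambda)^2$, and therefore
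\begin{equation}\label{eq:online}
 \rho(\xi,\widehat\lambda(\xi))^2\le J(\xi,\widehat\lambda(\xi))\le\kappa^2\rho(\xi)^2 .
\end{equation}

\subsection{Greedy construction in the spectral norm}

Algorithm \ref{alg:greedy} looks for a parameter value and a vector on which the current preconditioner performs badly. It adds the parameter value to the list, and it turns the right-hand side towards the vector.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $A(\cdot)$, the bounds $\alpha,\beta$, and $\eta>0$.
\ENSURE A list $S$ and a unit vector $b$, which define $Q(\xi)$.
\STATE Start with the empty list $S$ (so that $Q=0$) and any unit vector $b$.
\WHILE{some $\xi\in\Xi$ and some unit $v$ satisfy $\|(I-A(\xi)Q(\xi))v\|>7\kappa\beta\eta\sqrt{|S|+1}$}
\STATE Set $m=|S|$, $t=(m+1)^{-1/2}$ and $L=25(m+1)$.
\STATE Factorize $A(\xi)$ and replace $S$ by $S+\xi$.
\STATE Let $\widehat v$ be the vector $v-(b^*v)b$, normalized if it is nonzero.
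\STATE If $\widehat v\ne0$, replace $b$ by a maximizer of $\Vol(S,\cdot)$ among $b$ and the vectors
$(b+t\ee^{2\pi\ii j/L}\,\widehat v)/\sqrt{1+t^2}$, $1\le j\le L$.
\STATE Prune $S$ for $b$.
\ENDWHILE
\end{algorithmic}
\caption{Joint greedy selection of the points and of the right-hand side.}
\label{alg:greedy}
\end{algorithm}

\begin{theorem}\label{th:greedy}
Let $r$ be any integer such that $2w_r\le\eta$. Algorithm \ref{alg:greedy} stops after at most
$r\log_2\big(1+4(\alpha\eta)^{-2}\big)$ iterations. The list never has more than $4r+1$ points, the final list has at most $4r$ points, and
\begin{equation*}
 \sup_{\xi\in\Xi}\|I-A(\xi)Q(\xi)\|\le7\kappa\beta\eta\sqrt{4r+1}.
\end{equation*}
\end{theorem}

\begin{proof}
The bounds on the size follow from Lemma \ref{lem:volume}(a). The error bound then follows from the stopping test. Initially $\Phi=0$, and Lemma \ref{lem:volume}(b) with $d_0(b)\le1/\alpha$ gives $\Phi\le r\ln(1+4(\alpha\eta)^{-2})$ throughout. It is therefore enough to show that each iteration increases $\Phi$ by at least $\ln2$. Since pruning does not decrease $\Phi$, we only need to show that the steps before it multiply $\Vol$ by at least $4$.

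Let $(S,b)$ be the pair at the beginning of an iteration, and let $E=E_{\widehat\lambda(\xi)}(\xi)$. If $\rho(\xi)^2\ge4$, keeping $b$ is sufficient, by Lemma \ref{lem:volume}. Suppose that $\rho(\xi)^2<4$. By Proposition \ref{prop:residual}, the Cauchy--Schwarz inequality and \eqref{eq:Eb},
\begin{equation*}
 49\kappa^2\eta^2(m+1)<\|Ev\|^2\le\|Eb\|^2+\|E\widehat v\|^2\le3\eta^2+\|E\widehat v\|^2 .
\end{equation*}
Hence $\widehat v\neq0$ and $t^2\|E\widehat v\|^2\ge46\kappa^2\eta^2$. By \eqref{eq:online}, $\rho(\xi,\widehat\lambda(\xi))^2\le4\kappa^2$. Lemma \ref{lem:gain} then shows that the maximum of
\begin{equation*}
 \varphi\mapsto\Vol(S+\xi,\,b+t\ee^{\ii\varphi}\widehat v)\big/\Vol(S,b)
\end{equation*}
is at least $1+46/4=12.5$. This function is a positive trigonometric polynomial of degree at most $m+1$. By Bernstein's inequality, its derivative is bounded by $m+1$ times its maximum. Every angle is within $\pi/L$ of the grid, so one of the grid values is at least $12.5\,(1-\pi/25)>4\ee$. By \eqref{eq:scaling}, the normalization of the vector loses a factor of at most $(1+t^2)^{m+1}\le\ee$.
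\end{proof}

\begin{remark}
The algorithm does not need to know $r$ or $w_r$. Apart from the search in line 2, an iteration requires one factorization, $m+2$ solves, and operations on matrices with $O(m)$ columns. The search requires no new factorization. It does require estimates of a largest singular value over $\Xi$, whose cost depends on $n$ and on $\Xi$. If the search is only guaranteed to succeed when the threshold is exceeded by a factor $\Gamma\ge1$, the theorem holds with the error bound multiplied by $\Gamma$.
\end{remark}

\subsection{Re-use of a reduced basis computed for one random right-hand side}

The search for bad vectors can be avoided if a bound in the Frobenius norm $\|\cdot\|_F$ is sufficient. Let $g=Wz$, where $W$ is a fixed matrix with $n$ rows and $z$ has independent standard complex Gaussian entries. For $W=I$, the bounds below also control the spectral norm, but the tolerance then refers to a right-hand side whose norm is about $\sqrt n$. For a tolerance $\varepsilon>0$, let
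\begin{equation*}
 r(b)=\min\{r\ge0: d_r(b)\le\varepsilon\},\qquad \bar r=\Ex\,r(g).
\end{equation*}
Thus $\bar r$ is at most the mean dimension produced by any reduced basis algorithm that always reaches the tolerance.

\begin{theorem}\label{th:random}
Fix $\varepsilon>0$ and $0<\delta<1$. With probability at least $1-\delta$, the following holds simultaneously for all $m$ and all lists $S$ of $m$ points such that $X=\mathrm{range}(U_S(g))$ satisfies
\begin{equation}\label{eq:tolerance}
 \sup_{\xi\in\Xi}\dist(B(\xi)g,X)\le\varepsilon .
\end{equation}
For all $\xi\in\Xi$ and $\lambda\in\C^m$, the preconditioner \eqref{eq:Q} built on $U=U_S(g)$ satisfies
\begin{equation*}
 \big\|(I-A(\xi)Q_\lambda(\xi))W\big\|_F
 \le\beta\sqrt{\frac{10(4\bar r+1)(m+2)}{\delta}}\,
 \Big(2\varepsilon(1+\|\lambda\|_1)+\|B(\xi)g-U\lambda\|\Big).
\end{equation*}
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the absolutely convex hull of $B(\Xi)$, which is compact. For every vector $b$ and every space $X$,
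\begin{equation}\label{eq:hull}
 \sup_{Z\in\mathcal K}\dist(Zb,X)=\sup_{\xi\in\Xi}\dist(B(\xi)b,X).
\end{equation}
We apply Section \ref{sec:volume} to the family $\mathcal K$, which has the same widths $d_r(b)$, with $\eta=2\varepsilon$. Let $\Psi(b)$ be the maximum of $\Phi(T,b)$ over all lists $T$ of elements of $\mathcal K$. By Lemma \ref{lem:volume}, a maximizer has at most $4r(b)\le4n$ elements. It follows that $\Psi$ is continuous, and it is nonnegative with at most logarithmic growth.

Let $g'$ be an independent copy of $g$, let $t^2=\delta/(4\bar r+1)$, and define
\begin{equation*}
 H(b)=\Ex\,\Psi\Big(\frac{b+tg'}{\sqrt{1+t^2}}\Big)-\Psi(b)+t^2\big(4r(b)+1\big).
\end{equation*}
Since $(g+tg')/\sqrt{1+t^2}$ has the law of $g$, we have $\Ex H(g)=\delta$.

Fix $b$ and a maximizer $T$ of $\Phi(\cdot,b)$. By \eqref{eq:scaling}, every list $T'$ with at most $4r(b)+1$ elements satisfies
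\begin{equation}\label{eq:H}
 H(b)\ge\Ex\,\Phi(T',b+tg')-\Phi(T,b).
\end{equation}
The law of $g'$ is invariant under multiplication by $\ee^{\ii\varphi}$. We may therefore average over $\varphi$ in \eqref{eq:H} and apply Lemma \ref{lem:jensen} for each value of $g'$. The choice $T'=T$ gives $H(b)\ge0$. By Markov's inequality, $H(g)<1$ with probability at least $1-\delta$.

Suppose now that $H(b)<1$. Let $X$ be any space of dimension at most $m$ for which \eqref{eq:hull} is at most $\varepsilon$, so that $r(b)\le m$. Let $Z\in\mathcal K$ be such that $F=(I-\Pi_X)ZW\neq0$. We take $T'=T+Z$ and apply Lemma \ref{lem:jensen} with $M=\eta^{-1}U_{T'}(b)$ and $N=\eta^{-1}U_{T'}(g')$. We let $c$ be the last canonical vector, and $y$ the unit vector along $(I-\Pi_X)Zg'$, which is almost surely nonzero. Since $y\perp X$,
\begin{equation*}
 1+\|M^*y\|^2\le1+(4r(b)+1)\frac{\varepsilon^2}{\eta^2}\le m+2,
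 \qquad 1+\|Mc\|^2=1+\frac{\|Zb\|^2}{\eta^2}.
\end{equation*}
As $\Vol(T',b)\ge\Vol(T,b)$, inequality \eqref{eq:H} yields
\begin{equation*}
 1>-\ln2+\Ex\ln\frac{t^2\,\|Fz\|^2}{(m+2)(\eta^2+\|Zb\|^2)} .
\end{equation*}
The ratio $\|Fz\|^2/\|F\|_F^2$ is a convex combination of standard exponential variables. By concavity, the mean of its logarithm is at least $-\gamma$, where $\gamma=0.577\ldots$ is Euler's constant. Since $2\ee^{1+\gamma}<10$, we obtain
\begin{equation*}
 \|(I-\Pi_X)ZW\|_F^2\le10\,t^{-2}(m+2)\big(\eta^2+\|Zb\|^2\big),
\end{equation*}
and this also holds when $F=0$. We conclude by taking $b=g$ and $Z=(B(\xi)-P_\lambda)/(1+\|\lambda\|_1)$, and by applying Proposition \ref{prop:residual} to the columns of $W$.
\end{proof}

The event in Theorem \ref{th:random} does not depend on the list. The points may thus be selected from $g$ by any rule, and no union bound over $\Xi$ is needed. For the usual greedy algorithm, the factor $\|\lambda\|_1$ is computable but can be large. The following variant keeps it under control, and its search uses reduced residuals only.

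\begin{corollary}
Let $b=g$ and $\eta=\varepsilon/(2\kappa)$. Starting from the empty list, append any $\xi$ such that $J(\xi,\widehat\lambda(\xi))>4\kappa^2$, prune, and repeat while such a point exists. This procedure stops. The final size satisfies $m\le4r$ for every $r$ such that $d_r(g)\le\varepsilon/(4\kappa)$. With probability at least $1-\delta$,
\begin{equation*}
 \sup_{\xi\in\Xi}\big\|(I-A(\xi)Q(\xi))W\big\|_F\le\beta\varepsilon\,(3+4\kappa\sqrt m)\sqrt{10(4\bar r+1)(m+2)/\delta}.
\end{equation*}
\end{corollary}

\begin{proof}
By \eqref{eq:online}, an appended point satisfies $\rho(\xi)^2>4$, so each step increases $\Phi$ by at least $\ln2$. Lemma \ref{lem:volume} gives the termination and the size. At the end, $\rho(\xi,\widehat\lambda(\xi))\le2\kappa$ for all $\xi$. Hence $\|\widehat\lambda(\xi)\|_1\le2\kappa\sqrt m$ and $\|B(\xi)g-U\widehat\lambda(\xi)\|\le\varepsilon$. In particular \eqref{eq:tolerance} holds, and Theorem \ref{th:random} applies.
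\end{proof}

\section{Interpolation without a coarse space}\label{sec:plain}

We return to the format \eqref{eq:P} of \cite{ZN}. Let $d_m^{\rm op}$ be the Kolmogorov $m$-width of the set of matrices $B(\Xi)$ in the spectral norm, and let
\begin{equation*}
 \tau_m^0=\inf_{\xi_1,\dots,\xi_m}\ \sup_{\xi\in\Xi}\ \min_\lambda\|B(\xi)-P_\lambda\| .
\end{equation*}
Let $w_r^*$ be defined like $w_r$, with $A(\xi)^*$ in place of $A(\xi)$. Applying a space of matrices, or the space of their adjoints, to a vector shows that $\max(w_m,w_m^*)\le d_m^{\rm op}\le\tau_m^0$. Theorem \ref{th:main} provides a converse.

\begin{theorem}\label{th:plain}
For all $r\ge1$,
\begin{equation*}
 d^{\rm op}_{24r^2}\le15\sqrt r\,(w_r+w_r^*),\qquad \tau^0_{96r^2}\le180\,r^{3/2}(w_r+w_r^*).
\end{equation*}
\end{theorem}

\begin{proof}
We apply Theorem \ref{th:main} to $A$ with $\eta>2w_r$, and to $A^*$ with $\eta'>2w_r^*$. This gives spaces $X$ and $X'$ of dimension at most $4r$, and continuous approximations $P(\xi)$ of $B(\xi)$ and $P'(\xi)$ of $B(\xi)^*$, each with values in a fixed space of dimension at most $4r$. Let
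\begin{equation*}
 R(\xi)=(I-\Pi_X)P(\xi)+\Pi_XP'(\xi)^*(I-\Pi_{X'})+\Pi_XB(\xi)\Pi_{X'} .
\end{equation*}
The matrices $R(\xi)$ lie in a fixed space of dimension at most $8r+16r^2\le24r^2$, and
\begin{equation*}
 B-R=(I-\Pi_X)(B-P)+\Pi_X\big[(I-\Pi_{X'})(B^*-P')\big]^* .
\end{equation*}
Hence $\|B(\xi)-R(\xi)\|\le\varepsilon:=\frac{15}2\sqrt r\,(\eta+\eta')$ for all $\xi$.

Next, we regard $R(\xi)$ as a matrix with $n^2$ rows and one column. Its width of order $24r^2$ is zero. We apply Lemma \ref{lem:volume} to this family, with $b=1$ and with regularization parameter $\varepsilon$. It gives at most $96r^2$ points $\zeta_i$ and, for each $\xi$, a vector $\mu$ such that $\|\mu\|\le1$ and $\|R(\xi)-\sum_i\mu_iR(\zeta_i)\|_F\le\varepsilon$. Therefore
\begin{equation*}
 \Big\|B(\xi)-\sum_i\mu_iB(\zeta_i)\Big\|\le(2+\|\mu\|_1)\,\varepsilon\le(2+\sqrt{96}\,r)\,\varepsilon\le12r\varepsilon .
\end{equation*}
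Both claims follow by letting $\eta\to2w_r$ and $\eta'\to2w_r^*$.
\end{proof}

Consider for example a sequence of discretizations with a common $\alpha$. The interpolation errors $\tau_m^0$ decay faster than any power of $m$, uniformly along the sequence, if and only if the same is true of $w_m$ and $w_m^*$.

\section{Optimality of the estimates}\label{sec:examples}

\subsection{The loss of one half in the rate}

\begin{proposition}\label{prop:sqrt}
Let $s\ge1/2$ and $m\ge1$. There is a continuous family of real symmetric positive definite matrices with $\kappa\le3$ such that
\begin{equation*}
 w_r\le\tfrac12r^{-s}\quad\text{for all } r\ge1,\qquad \tau_m\ge\tfrac14(2m+1)^{1/2-s}.
\end{equation*}
The lower bound remains valid if the $m$ inverses in \eqref{eq:P} are replaced by arbitrary matrices.
\end{proposition}

\begin{proof}
Let $k=2m+1$ and let $\Xi$ be the unit ball of $\R^k$. Choose a finite set $\mathcal N$ of unit vectors of $\R^k$ such that $\max_{x\in\mathcal N}|x\cdot\xi|\ge\|\xi\|/2$ for all $\xi$. Let $T(\xi)$ be block diagonal with blocks $(x\cdot\xi)I_{m+1}$, $x\in\mathcal N$. We define the family by
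\begin{equation*}
 B(\xi)=I+\varepsilon T(\xi),\qquad \varepsilon=\tfrac12k^{1/2-s}.
\end{equation*}
The spectrum of $B(\xi)$ lies in $[1/2,3/2]$.

For a unit vector $b$ with blocks $b_x$, the matrix of the linear map $\xi\mapsto T(\xi)b$ has squared Frobenius norm $\sum_x\|b_x\|^2\|x\|^2=1$. Its $r$-th singular value is thus at most $r^{-1/2}$, and it is zero for $r>k$. Using the span of $b$ and of the first $r-1$ left singular vectors, we get $d_r(b)\le\varepsilon r^{-1/2}\le\frac12r^{-s}$ for $r\le k$, and $d_r(b)=0$ for $r>k$.

Now let $\dim X\le m$. Each block contains a unit vector orthogonal to $X$, so $\|(I-\Pi_X)T(\xi)\|\ge\|\xi\|/2$. The real space $Y_1=\{(I-\Pi_X)T(\xi):\xi\in\R^k\}$ therefore has dimension $2m+1$. Given any matrices $P_1,\dots,P_m$, the complex span $Y_2$ of the $(I-\Pi_X)P_i$ has real dimension at most $2m$. We use the theorem of Krein, Krasnosel'skii and Milman \cite[Chapter II]{Pinkus}: if two finite-dimensional subspaces of a real normed space satisfy $\dim Y_1>\dim Y_2$, then some nonzero $y\in Y_1$ satisfies $\dist(y,Y_2)=\|y\|$. It gives a unit vector $\xi$ such that $\dist((I-\Pi_X)T(\xi),Y_2)\ge1/2$. Since $B(\xi)-B(-\xi)=2\varepsilon T(\xi)$, one of the two matrices $(I-\Pi_X)B(\pm\xi)$ is at distance at least $\varepsilon/2$ from $Y_2$.
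\end{proof}

The rate $m^{1/2-s}$ deduced from Theorem \ref{th:main} is thus the best possible among bounds that are uniform in $n$. Moreover, taking $s=1/2$ shows that an inequality $\tau_{m(r)}\le C(r)\,w_r$ valid for all families requires $C(r)\ge\sqrt r/2$, whatever the function $m(r)$.

\subsection{The role of the coarse space}

\begin{proposition}\label{prop:coarse}
\begin{itemize}
\item[(a)] For all $n\ge r\ge1$, there is an affine family of Hermitian positive definite matrices with $\kappa\le3$ such that $w_{r+1}=w_{r+1}^*=0$ and $d_m^{\rm op}\ge1/3$ for all $m<r^2$.
\item[(b)] For all $n\ge2$, there is an affine family with $\kappa\le4$ such that $w_2=0$ and $d_m^{\rm op}\ge1$ for all $m<n-1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\Xi$ be the set of Hermitian $r\times r$ matrices of norm at most one, and let $A(\xi)=(I_r+\xi/2)\oplus I_{n-r}$. All solutions lie in the span of $b$ and of the first $r$ canonical vectors, so $w_{r+1}=w^*_{r+1}=0$. The leading blocks of the $B(\xi)$ are exactly the matrices $\frac43I_r+\frac23H$, $H\in\Xi$. The leading blocks of a space of dimension $m<r^2$ form a proper subspace $Y$ of $\C^{r\times r}$. There is thus a matrix $Z$ with $\|Z\|=\dist(Z,Y)=1$. Writing $Z=H_1+\ii H_2$ with $H_1,H_2\in\Xi$, we find $H\in\Xi$ with $\dist(H,Y)\ge1/2$. One of the matrices $\frac43I_r\pm\frac23H$ is then at distance at least $1/3$ from $Y$.

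(b) Let $\Xi$ be the unit ball of $\C^{n-1}$ and let
\begin{equation*}
 A(\xi)=\begin{pmatrix}1&-\xi^T\\0&I\end{pmatrix},\qquad B(\xi)=\begin{pmatrix}1&\xi^T\\0&I\end{pmatrix}.
\end{equation*}
Both matrices have norm at most $2$. All solutions lie in the span of $b$ and of the first canonical vector. The upper right blocks of a space of dimension $m<n-1$ form a proper subspace of $\C^{1\times(n-1)}$, and it suffices to take a unit row $\xi^T$ orthogonal to this subspace.
\end{proof}

In example (b), a reduced basis of dimension two is exact for any given right-hand side, while every combination of two stored inverses has an error of at least one for some $\xi$. A guarantee such as Theorem \ref{th:random} is therefore impossible for the re-use of factorizations in the uncorrected format \eqref{eq:P}.

\section{Conclusion}

If every right-hand side admits an accurate reduced space of dimension $r$, then the inverse operator is approximated by $4r$ of its samples together with the reduced basis of a single right-hand side. The coefficients are those of this reduced basis approximation. The loss in the spectral norm is a factor of order $\sqrt r$, which is optimal and independent of the matrix size. The coarse space is needed: without it, the required number of factorizations can be quadratic in $r$ for Hermitian families, and unbounded for general ones.

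These results have some limits. The widths $w_r$ concern all right-hand sides, and small widths for one prescribed right-hand side are not enough. Theorem \ref{th:random} requires a complex Gaussian right-hand side, so it justifies a corrected variant of the re-use strategy of \cite{ZN} and not that strategy itself. We have bounded the number of factorizations, but not the cost of the search over $\Xi$, and we have not tested the algorithms numerically. We do not know whether the factor $\kappa$ in Theorem \ref{th:greedy}, the polynomial factors in Theorem \ref{th:random} or the factor $r^{3/2}$ in Theorem \ref{th:plain} can be reduced.

\end{document}
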